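# Agnostic Active Classification with an Optimal Number of Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the worst-case label complexity of agnostic active classification in terms of the VC dimension $d$ and the star number $s$ of the hypothesis class. The learner sees unlabeled data, requests a few labels, and must compete with the best hypothesis under arbitrary noise. We show that
$$O\Big(\frac{d}{\gamma^2}+s\log\Big(1+\frac{d}{s\varepsilon}\Big)\Big)$$
labels suffice to find a classifier $\tilde f$ with
$$\mathbb E[\mathrm{err}(\tilde f)]\le(1+\gamma)\,\mathrm{opt}+\varepsilon .$$
For all $d$ and $s\ge\max\{d,2\}$, and all small $\gamma\ge\varepsilon$, some class requires this many labels up to a universal constant. In the best previous bound, the second term was $d\cdot\min\{s,1/\varepsilon\}$ times logarithmic factors. Our result parallels that of Chen and Price for linear regression and applies to arbitrary binary classes.

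## 1 Introduction

We study how many labels are needed to compete with the best classifier in a class $\mathcal H$ when nothing is assumed about the labels. For least squares regression over a $d$-dimensional space, Chen and Price [CP19] answered the corresponding question up to a constant: an expected $(1+\gamma)$-approximation takes $\Theta(d/\gamma)$ labels. They replaced independent importance sampling by a sequential procedure that is guided by a potential function, yet random enough that noise can be charged in expectation.

We get an equally sharp answer for classification. For expected error, it settles the question about agnostic noise left open in the minimax analysis of Hanneke and Yang [HY15].

**Active Classification on a Finite Domain.** Let $X$ be a finite set with a known distribution $\mu$, and let $\mathcal H\subseteq\{0,1\}^X$. Each point $x$ has an unknown label distribution, and each query to $x$ returns an independent label from it. A fixed, adversarially chosen vector of labels is a special case. Write $\mathrm{err}(f)=\Pr[f(x)\ne y]$ and $\mathrm{opt}=\min_{h\in\mathcal H}\mathrm{err}(h)$. We want a classifier $\tilde f$, not necessarily in $\mathcal H$, such that
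$$\mathbb E[\mathrm{err}(\tilde f)]\le(1+\gamma)\,\mathrm{opt}+\varepsilon. \tag{1}$$

The *star number* of $\mathcal H$ [HY15] is the largest $s$ for which there are points $x_1,\dots,x_s$ and hypotheses $h_0,\dots,h_s$ such that, among these points, $h_i$ differs from $h_0$ exactly at $x_i$. It is at least the VC dimension. Without noise, $O(s\log\frac1\varepsilon)$ labels suffice [HY15].

With noise, the usual method samples from the region where the remaining hypotheses disagree and then applies uniform convergence. The size of the region costs a factor $s$, and uniform convergence costs a factor $d$. We remove this product, together with every unnecessary logarithm.

**Theorem 1.1.** *Let $\mathcal H$ have VC dimension at most $d$ and star number at most $s$, where $1\le d\le s$. For every integer $m\ge d$ there is a randomized algorithm that always makes $O(m)$ queries and, for every label distribution, outputs $\tilde f$ with*
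$$\mathbb E[\mathrm{err}(\tilde f)]\le\Big(1+\sqrt{\frac dm}\Big)\,\mathrm{opt}+\frac dm\,2^{-m/s}.$$
*In particular, for $\gamma,\varepsilon\in(0,1]$, the number of queries needed for (1) is at most a constant times*
$$\frac{d}{(\gamma+\varepsilon)^2}+s\log\Big(1+\frac d{s\varepsilon}\Big). \tag{2}$$

No better bound in these four parameters is possible.

**Theorem 1.2.** *For all integers $1\le d\le s$ with $s\ge2$, there is a class with VC dimension at most $d$ and star number at most $s$ that has the following property. For all $\gamma,\varepsilon\in(0,\frac1{64}]$, any algorithm that achieves (1) on all finitely supported distributions needs at least a constant times (2) queries, even if it knows $\mu$.*

Without noise, the class in Theorem 1.2 can be learned from $O(s+d\log\frac1\varepsilon)$ queries. For this class, then, the logarithm that multiplies $s$ is a cost of noise.

**Unknown Distributions.** In the pool-based model, the pairs $(x,y)$ come from an unknown distribution on an arbitrary domain. The learner draws as many unlabeled points as it likes and pays only for labels. Here $\mathrm{opt}=\inf_{h\in\mathcal H}\mathrm{err}(h)$, and we make the usual measurability assumptions.

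**Theorem 1.3.** *In the pool-based model, a constant times (2) labels suffice for (1). If $s=\infty$, the second term of (2) is replaced by $d/\varepsilon$.*

Taking $\gamma=\min\{1,\varepsilon/\nu\}$ and rescaling $\varepsilon$ gives the form used in earlier work.

**Corollary 1.4.** *If $\mathrm{opt}\le\nu$, then $O\big(d\nu^2/\varepsilon^2+s\log(1+\frac d{s\varepsilon})\big)$ labels suffice for $\mathbb E[\mathrm{err}(\tilde f)]\le\mathrm{opt}+\varepsilon$.*

**Example 1.5.** For parities on $\{0,1\}^n$, the points of a star are linearly independent, so $s=d=n$. Under any distribution and any noise, $O(n/\gamma^2+n\log\frac1\varepsilon)$ labels therefore suffice. For small $\varepsilon$, the earlier general bounds are at least quadratic in $n$.

Our results have two limitations. First, they bound only the number of labels; the running time and the number of unlabeled points may be very large. Second, the error bound holds in expectation. Markov's inequality gives error $O(\mathrm{opt}+\varepsilon)$ with probability $0.99$. It does not give the factor $1+O(\gamma)$, because $\tilde f$ may beat every hypothesis in $\mathcal H$. We leave open whether (2) labels achieve that factor with constant probability.

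### 1.1 Related Work

**Agnostic active learning.** Disagreement-based learning goes back to [CAL94] and was made robust to noise in [BBL06, DHM07]. The lower bound $\Omega(d\nu^2/\varepsilon^2)$ is due to [Kää06, BDL09]. Hanneke and Yang [HY15] obtained a bound that is additive in $d$ and $s$, up to logarithms, when $\mathcal H$ contains the Bayes classifier. Their bounds for the agnostic case do not match.

The closest result is by Hanneke [Han25], who obtained the optimal leading term for agnostic noise. His algorithm isolates a small difficult region and fits a separate hypothesis there. Our algorithm also does this, and our contribution is the cost of finding the region. Price and Zhou [PZ23] gave a posterior-based algorithm that competes with the best learner for a given marginal, losing a factor $\log|\mathcal H|$ in queries and a constant factor in error.

| | Number of labels | Remark |
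|---|---|---|
| Passive learning | $\tilde O(d\nu/\varepsilon^2+d/\varepsilon)$ | |
| Disagreement-based [DHM07, HY15] | $\tilde O\big(\min\{s,\frac1{\nu+\varepsilon}\}\,d\,(1+\nu^2/\varepsilon^2)\big)$ | |
| [HY15] | $\tilde O(d\nu^2/\varepsilon^2+\min\{s,d/\varepsilon\})$ | Bayes classifier in $\mathcal H$ |
| [Han25] | $O(d\nu^2/\varepsilon^2)+\tilde O(d\min\{s,1/\varepsilon\})$ | |
| This work | $O\big(d\nu^2/\varepsilon^2+s\log(1+\frac d{s\varepsilon})\big)$ | expected error |

*Table 1: Labels needed for excess error $\varepsilon$ when $\mathrm{opt}\le\nu$. The earlier bounds are stated for constant success probability.*

**Sparsification.** Chen and Price [CP19] built their procedure from the spectral sparsifier of [LS15]. We borrow their term "well-balanced", but binary classes require a different potential function, and our queries also depend on earlier labels.

Brakensiek and Guruswami [BG25] sparsify any set system to size nearly linear in its non-redundancy, which is a star number with a fixed center. Building on [Gil22], they bound the entropy of a random set with small marginals by taking a union of independent copies. We borrow this device. Their bound loses logarithms of the domain size, which Section 5 avoids.

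**Other techniques.** Combining a Bayesian information argument with the minimax theorem is familiar from bandit problems [RV16, BDKP15]. Section 7 builds on one-inclusion graphs [HLW94], their agnostic version [Lon99], and learning with abstention [RS88, EW10].

**Organization.** Section 2 outlines the proof, and Section 3 collects notation and standard facts. Section 4 turns a well-balanced procedure into a classifier. Sections 5 and 6 construct such a procedure, and Section 7 provides its starting point. We prove the upper bounds in Section 8 and the lower bound in Section 9.

## 2 Proof Overview

**Improving a given classifier.** Suppose we already have a classifier $f$, which we call the *center*. Identify each $h\in\mathcal H$ with the set $\{x:h(x)\ne f(x)\}$, and let $\mathcal C$ be the family of these sets. Let $e(x)=\Pr[y\ne f(x)\mid x]$. Flipping $f$ on a set $S$ reduces its error by
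$$\mathrm{gain}(S)=\sum_{x\in S}\mu(x)\,(2e(x)-1).$$

Inside any region $U$, we can find the best $c\in\mathcal C$ to accuracy $\gamma\mu(U)$ from $O(d/\gamma^2)$ random labels. So we want a small region outside which little can be gained. A deterministic search for this region can be defeated by placing noise on its queries. As in [CP19], we therefore ask for a random procedure that works on average against each fixed noise.

**Definition 2.1.** A randomized procedure that queries labels and outputs $U\subseteq X$ is *$(\gamma,\varepsilon)$-well-balanced* for $f$ if, for every $e:X\to[0,1]$ and every $c\in\mathcal C$,
$$\mathbb E\big[\mathrm{gain}(c\setminus U)+\gamma\,\mu(U)\big]\le C_0\,\big(\gamma\,\mathrm{err}(f)+\varepsilon\big).$$
Here $C_0$ is an absolute constant, fixed in Section 6.

**Theorem 2.2.** *Given a $(\gamma,\varepsilon)$-well-balanced procedure for $f$, a further $O(d/\gamma^2)$ queries suffice to output $f'$ with*
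$$\mathbb E[\mathrm{err}(f')]\le\mathrm{opt}+C_0(\gamma\,\mathrm{err}(f)+\varepsilon).$$

**A potential function.** By the minimax theorem, we may assume that $(e,c)$ comes from a known prior. Let $\theta$ be the largest posterior probability that an undecided point lies in $c$. Our potential is essentially $\theta\log\frac1\theta$, and it enters the analysis twice.

First, after we remove points that are harmless or very noisy, a query to the most likely point reveals $\Omega(\theta\log\frac1\theta)$ bits about $c$. Second, a random set with marginals at most $\theta$ behaves as if it came from a class of VC dimension $O(s\theta)$. An accurate approximation of $c$ therefore has only $O(s\theta\log\frac1\theta)$ bits of entropy. The logarithms cancel, so $O(s)$ queries halve the potential in expectation.

From now on, fix the budget $m$ and write
$$M=m/d,\qquad J=\lfloor m/s\rfloor\le M.$$
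We assume $M\ge2^{16}$, which affects only constants.

**Lemma 2.3.** *For every center $f$ there is an $(M^{-1/2},\,2^{-J}/M)$-well-balanced procedure that always makes $O(m)$ queries.*

**The first center.** One application of Theorem 2.2 reduces the error by a factor of about $\sqrt M$. We can afford only a constant number of applications, so we need a good center to start from. We show that $O(s)$ independent samples suffice to label three quarters of any region, in expectation, while making only $O(\mathrm{opt})$ error. Repeating this on the unlabeled part gives the following.

**Lemma 2.4.** *With $O(m)$ queries one can output $f_0$ such that $\mathbb E[\mathrm{err}(f_0)]\le O(J)\cdot\mathrm{opt}+4^{-J}$.*

Three applications of Theorem 2.2 then prove Theorem 1.1.

**Lower bounds.** The hard class consists of thresholds on $\Theta(s)$ chains, at most $d$ of which are used. Masses grow geometrically along each chain. A little noise can therefore erase all evidence of a positive point from the points below it, and the learner must search every level of most chains.

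## 3 Notation

Logarithms are in base 2, and $a\lesssim b$ means $a\le Cb$ for an absolute constant $C$. We write $H(\cdot)$ for entropy, $I(\cdot\,;\cdot)$ for mutual information, and $\triangle$ for symmetric difference. Points of mass zero are deleted from $X$, and $\mu_B$ denotes $\mu$ conditioned on $B$. Once a center $f$ is fixed, the *response* to a query at $x$ is the bit $1[y\ne f(x)]$, which has mean $e(x)$.

We use three standard facts about a set family $\mathcal F$ of VC dimension at most $v$, where $v\ge1$.

- **(F1)** On $n\ge v$ points, $\mathcal F$ has at most $(en/v)^v$ traces (Sauer's lemma).
- **(F2)** For every probability measure and every $\rho\le\frac12$, the family $\mathcal F$ has a $\rho$-cover of size $2^{O(v\log(1/\rho))}$ [Hau95]. A $\rho$-cover is a subfamily that approximates each member of $\mathcal F$ up to a set of measure $\rho$.
- **(F3)** For any points $x_1,\dots,x_n$, with repetitions allowed, and independent uniform signs $\xi_i$, we have $\mathbb E\sup_{S\in\mathcal F}\big|\sum_i\xi_i1[x_i\in S]\big|\lesssim\sqrt{vn}$. See [DL01, Chapters 3 and 4].

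A family of VC dimension zero has at most one member, so (F2) also holds for $v=0$.

The family $\mathcal C$ has the same VC dimension as $\mathcal H$. Let $\mathcal U$ be the family of all unions of members of $\mathcal C$, including the empty union. The next observation is essentially from [BG25].

**Claim 3.1.** *For every center $f$, the VC dimension of $\mathcal U$ is at most $s+1\le 2s$.*

*Proof.* Suppose that $\mathcal U$ shatters a nonempty set $S$. For each $x\in S$, some union meets $S$ exactly in $\{x\}$, and hence so does one of its members. Thus some $h_x\in\mathcal H$ differs from $f$ on $S$ exactly at $x$. Fix $x_0\in S$. Since $h_{x_0}$ agrees with $f$ on $S\setminus\{x_0\}$, this set is a star centered at $h_{x_0}$. ∎

## 4 From a Well-Balanced Procedure to a Classifier

*Proof of Theorem 2.2.* Run the procedure to get $U$. If $U$ is empty, output $f$. Otherwise draw $x_1,\dots,x_n$ independently from $\mu_U$, and let $z_1,\dots,z_n$ be their responses. For each $c\in\mathcal C$,
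$$G(c)=\frac{\mu(U)}n\sum_{i=1}^n1[x_i\in c]\,(2z_i-1)$$
is an unbiased estimate of $\mathrm{gain}(c\cap U)$. By symmetrization and (F3), for a suitable $n=O(d/\gamma^2)$,
$$\mathbb E\Big[\max_{c\in\mathcal C}|G(c)-\mathrm{gain}(c\cap U)|\;\Big|\;U\Big]\le\frac\gamma2\,\mu(U).$$
Let $c'$ maximize $G$, and obtain $f'$ by flipping $f$ on $c'\cap U$. If $c^*$ corresponds to an optimal hypothesis, then
$$\mathbb E[\mathrm{err}(f')]-\mathrm{opt}=\mathbb E[\mathrm{gain}(c^*)-\mathrm{gain}(c'\cap U)]\le\mathbb E[\mathrm{gain}(c^*\setminus U)+\gamma\mu(U)].$$
Definition 2.1 bounds the right-hand side. ∎

## 5 Random Sets with Small Marginals

In this section $c$ is a random member of $\mathcal C$, and $p(x)=\Pr[x\in c]$. We first bound the dimension of $c$, and then use this bound to compress it.

### 5.1 Average Dimension

**Lemma 5.1.** *Suppose that $p\le\lambda$ on $B\subseteq X$, where $0<\lambda\le1$. There are families $\mathcal C_0,\mathcal C_1,\dots$ of subsets of $B$ and an integer $K\ge0$, which is a function of $c$, such that:*

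1. *$\mathcal C_k$ has VC dimension at most $k$, and $c\cap B\in\mathcal C_K$ almost surely;*
2. *$\mathbb E[K]\lesssim s\lambda$.*

*Proof.* We decompose the law of $c\cap B$ greedily. Let $k$ be the VC dimension of the support of the remaining measure. Choose a shattered set $S$ of size $k$, together with $2^k$ members of the support that shatter it. Subtract the largest possible multiple of the uniform measure on these members. Each step shrinks the support, so the process ends.

This writes the law of $c\cap B$ as a mixture. If $Z$ is the index of the component, then given $Z$, the set $c\cap S_Z$ is a uniformly random subset of $S_Z$.

Let $\mathcal C_k$ be the support at the first moment when its VC dimension is at most $k$; it may be empty. Then $c\cap B\in\mathcal C_{|S_Z|}$. Hence $K=\min\{k:c\cap B\in\mathcal C_k\}$ is at most $|S_Z|$, and it remains to bound $\mathbb E|S_Z|$.

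Take $t=\lceil\frac1{2\lambda}\rceil$ independent copies $(Z_j,c_j)$. Put $W=\bigcup_jc_j\in\mathcal U$ and $N=\sum_j|S_{Z_j}|$. For $x\in S_{Z_j}$, let $\xi_{j,x}=1$ if $x\in c_j$, and let $\xi_{j,x}=-1$ otherwise. Given $Z_1,\dots,Z_t$, these are $N$ independent uniform signs. By Claim 3.1, (F3) and Jensen's inequality,
$$\mathbb E\sum_j\sum_{x\in S_{Z_j}}\xi_{j,x}1[x\in W]\lesssim\sqrt{s\,\mathbb E N}.$$

For a lower bound on the same sum, condition only on $Z_j$ and fix $x\in S_{Z_j}$. The corresponding term equals $1$ if $x\in c_j$. It equals $-1$ only if $x\notin c_j$ and another copy contains $x$. Its expectation is therefore at least $\frac12-\frac12(t-1)\lambda\ge\frac14$.

It follows that $\mathbb EN\lesssim\sqrt{s\,\mathbb EN}$, so $\mathbb EN\lesssim s$. Finally, $\mathbb E|S_Z|=\mathbb EN/t\lesssim s\lambda$. ∎

### 5.2 Compression

Define the potential
$$\Phi(\theta)=\theta\log(M/\theta),\qquad\Phi(0)=0.$$
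It is increasing on $[0,1]$. A maximum over an empty set is taken to be zero.

**Lemma 5.2.** *For every $A\subseteq X$ there is a function $c\mapsto\hat c\in\mathcal C$ such that*
$$\mathbb E\,\mu\big((c\triangle\hat c)\cap A\big)\le M^{-2}\,\mathbb E\,\mu(c\cap A). \tag{3}$$
*It can be chosen to satisfy either one of the following bounds:*

- *(a) $H(\hat c)\lesssim s\,\Phi(\theta)$, where $\theta=\max_{x\in A}p(x)$;*
- *(b) $H(\hat c)\lesssim d\log M+s\,\Phi(\theta')$, where $\theta'=\max\{p(x):x\in A,\ p(x)\le1/M\}$.*

*Proof.* For (a), set $\lambda_0=\theta$ and $\lambda_{i+1}=\lambda_i^2/M$. Split the points of $A$ with $p(x)>0$ into the bands
$$B_i=\{x\in A:\lambda_{i+1}<p(x)\le\lambda_i\}.$$
Apply Lemma 5.1 to each nonempty band, obtaining $K_i$ and a sequence of families. For each of these families, fix a cover under $\mu_{B_i}$ of radius $\rho_i=\lambda_{i+1}/(2M^2)$.

Let the code $Y_i$ consist of $K_i$ and the cover element nearest to $c\cap B_i$. This element differs from $c\cap B_i$ on a set of mass at most
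$$\rho_i\,\mu(B_i)\le\frac{\mathbb E\,\mu(c\cap B_i)}{2M^2}.$$

Comparing the law of $K_i$ with the geometric distribution of ratio $\lambda_i/2$ gives
$$H(K_i)\le\log\frac1{1-\lambda_i/2}+\mathbb E[K_i]\log\frac2{\lambda_i}\lesssim s\,\Phi(\lambda_i).$$
By (F2), we also have $H(Y_i\mid K_i)\lesssim\mathbb E[K_i]\log(1/\rho_i)\lesssim s\,\Phi(\lambda_i)$. Since $\Phi(\lambda_{i+1})=\frac{2\lambda_i}M\Phi(\lambda_i)\le\frac12\Phi(\lambda_i)$, the codes have total entropy $O(s\,\Phi(\theta))$.

Let $\tilde c$ be the union of the chosen cover elements, and let $\hat c$ be a member of $\mathcal C$ nearest to $\tilde c$ on $A$. Then $\hat c$ is a function of the codes, which gives the entropy bound. Because $c\in\mathcal C$, the distance on $A$ from $\hat c$ to $c$ is at most twice the distance from $\tilde c$ to $c$. This gives (3).

For (b), treat $B=\{x\in A:p(x)>1/M\}$ as one additional band. Encode $c\cap B$ with a $\frac1{2M^3}$-cover of $\mathcal C$ under $\mu_B$. This takes $O(d\log M)$ bits and has error at most $\mathbb E\,\mu(c\cap B)/(2M^2)$. Encode the rest of $A$ as in (a), and define $\hat c$ in the same way. ∎

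## 6 A Linear-Sample Well-Balanced Procedure

We prove Lemma 2.3 in this section. Throughout, $\gamma=M^{-1/2}$ and $\varepsilon=2^{-J}/M$. The main step is the following Bayesian version.

**Lemma 6.1.** *Let $(e,c)$ be drawn from a finitely supported prior on $[0,1]^X\times\mathcal C$, and let $\eta=\mathbb E\sum_x\mu(x)e(x)$. There is a deterministic procedure that always makes $O(m)$ queries and outputs $U$ with*
$$\mathbb E[\mathrm{gain}(c\setminus U)+\gamma\mu(U)]\le C_0(\gamma\eta+\varepsilon).$$

### 6.1 The Procedure

The procedure tracks a random set $c'\in\mathcal C$, called the *proxy*. The proxy is always a function of $c$ and of past responses. The procedure does not know its value, but it can compute its posterior law. Given the responses so far, define
$$p(x)=\Pr[x\in c'],\qquad a(x)=\mathbb E\big[e(x)1[x\in c']\big],\qquad q(x)=\mathbb E[e(x)].$$

The procedure also maintains a set $A$ of *active* points and a threshold $\kappa\le\frac1{16}$. A *clean-up* treats each active point $x$ as follows.

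- If $a(x)\le p(x)/2$ or $p(x)\le\gamma q(x)+\varepsilon$, then $x$ leaves $A$ and is *discarded*.
- Otherwise, if $q(x)\ge\kappa$, then $x$ leaves $A$ and is *kept*.

After a clean-up, every active point satisfies
$$p(x)/2<a(x)\le q(x)<\min\{\kappa,\ p(x)/\gamma\}\qquad\text{and}\qquad p(x)>\varepsilon. \tag{4}$$

Let $\theta=\max_{x\in A}p(x)$. A *step* queries an active point with $p(x)=\theta$, updates the posterior, and cleans up. If $A$ is empty, a step does nothing.

**Lemma 6.2.** *Suppose that a clean-up has just been performed and that the proxy has posterior entropy $H_0$. Let $\theta_t$ be the value of $\theta$ after $t$ further steps. For every integer $T\ge1$ there is a number $t\in\{0,\dots,T-1\}$, determined by the current state, such that*
$$\mathbb E\Big[\theta_t\log\frac1{\min\{\kappa,\theta_t/\gamma\}}\Big]\le\frac{4H_0}T .$$
*The expression in brackets is read as zero when $\theta_t=0$.*

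*Proof.* Consider a step that queries $x$ and receives the response $z$. Under the posterior before the step, $z$ has mean $q(x)$. Conditioned further on $x\in c'$, it has mean $a(x)/p(x)>\frac12$. Writing $\mathrm{KL}$ for the divergence between Bernoulli distributions,
$$I(c';z)\ge I(1[x\in c'];z)\ge p(x)\,\mathrm{KL}\Big(\frac{a(x)}{p(x)}\,\Big\|\,q(x)\Big)\ge p(x)\Big(\frac12\log\frac1{q(x)}-1\Big)\ge\frac{p(x)}4\log\frac1{q(x)}.$$
The last inequality uses $q(x)\le\frac1{16}$. By the chain rule, the expected information from $T$ steps is at most $H_0$. Now apply (4), and choose the $t$ with the smallest expectation. ∎

A *round with budget $T$* performs exactly $t$ steps, with $t$ as in Lemma 6.2.

> **Algorithm 1.**
>
> 1. Set $A=X$, $c'=c$ and $\kappa=M^{-1/4}$. Clean up.
> 2. For $j=0,1,\dots,J$:
>    - Replace the proxy by its compression from Lemma 5.2, applied to $A$ and the posterior law of the proxy. Use (b) if $j=0$, and (a) otherwise.
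>    - Clean up. Run a round with budget $m$ if $j=0$, and with budget $C_1s$ otherwise.
> 3. Discard all active points. Let $V$ be the set of kept points.
> 4. Make the points of $V$ active again, so that none is kept, and set $\kappa=\frac1{16}$. Let the proxy be the element nearest to $c$ in a fixed $\frac1M$-cover of $\mathcal C$ under $\mu_V$. Clean up, and run a round with budget $m$.
> 5. Discard all active points. Output the set $U$ of kept points.

Here $C_1$ is a large absolute constant. If $V$ is empty, or if the responses have probability zero under the prior, the procedure stops and outputs $\emptyset$. It makes at most $2m+C_1sJ=O(m)$ queries.

### 6.2 Proof of Lemma 6.1

We first bound the marginals of the points discarded in lines 3 and 5.

**Claim 6.3.** *At the end of line 2, $\mathbb E[\theta]\lesssim\varepsilon$. At the end of line 4, conditioned on any state at line 3, $\mathbb E[\theta]\lesssim(\log M)/M$.*

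*Proof.* During line 2,
$$\log\frac1{\min\{\kappa,\theta/\gamma\}}=\max\Big\{\frac14\log M,\ \log\frac1\theta-\frac12\log M\Big\}\ge\frac17\log\frac M\theta ,$$
as one sees by averaging the two terms with weights $\frac67$ and $\frac17$. By Lemma 6.2, a round with budget $T$ therefore ends with $\mathbb E[\Phi(\theta)]\le28H_0/T$.

Consider $j=0$. If $s\le m$, then $s\,\Phi(\theta')\le s\,\Phi(1/M)\le2d\log M$. If $s>m$, then $\varepsilon=1/M$, so (4) gives $\theta'=0$. In both cases $H_0\lesssim d\log M$, and the round ends with $\mathbb E[\Phi(\theta)]\lesssim(\log M)/M$.

For $j\ge1$ we have $H_0\lesssim s\,\Phi(\theta)$, where $\theta$ is the value at the end of the previous round. For large $C_1$, the round halves $\Phi(\theta)$ in conditional expectation. After $J$ such rounds, $\mathbb E[\Phi(\theta)]\lesssim\varepsilon\log M$. The first bound follows because $\Phi(\theta)\ge\theta\log M$.

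In line 4, (F2) gives $H_0\lesssim d\log M$, and the logarithm in Lemma 6.2 is at least $4$. This gives the second bound. ∎

**Claim 6.4.** *$\mathbb E\,\mu(V)\le M^{1/4}\eta$ and $\mathbb E\,\mu(U)\le16\eta$.*

*Proof.* The decision to keep $x$ depends only on the responses seen so far, and at that moment the posterior mean of $e(x)$ is at least $\kappa$. For each of the two thresholds, summing over the possible moments gives
$$\kappa\Pr[x\text{ is kept}]\le\mathbb E\big[e(x)1[x\text{ is kept}]\big]\le\mathbb E[e(x)].$$
Multiply by $\mu(x)$ and sum over $x$. ∎

*Proof of Lemma 6.1.* Every point $x\notin U$ is discarded exactly once. Let $c_x$ be the proxy at that moment. Then
$$\mathrm{gain}(c\setminus U)\le\sum_{x\notin U}\mu(x)\,1[x\in c_x]\,(2e(x)-1)+\sum_{x\notin U}\mu(x)\,1[x\in c\triangle c_x]. \tag{5}$$

Consider the first sum. Given the responses at the moment when $x$ is discarded, its term has mean $\mu(x)(2a(x)-p(x))$, which is at most $\mu(x)p(x)$. There are four cases.

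- Points discarded because $a(x)\le p(x)/2$ contribute at most zero.
- Points discarded because $p(x)\le\gamma q(x)+\varepsilon$ contribute at most $\gamma\eta+\varepsilon$, since $q(x)$ is the posterior mean of $e(x)$.
- Points discarded in line 3 contribute at most $\mathbb E[\theta]\lesssim\varepsilon$.
- Points discarded in line 5 contribute at most $\mathbb E[\theta\,\mu(V)]\lesssim\frac{\log M}M\cdot M^{1/4}\eta\lesssim\gamma\eta$.

Now consider the second sum. Suppose that $x\in c\triangle c_x$ is discarded before line 4. Then one of the replacements in line 2 changed the proxy at $x$ while $x$ was active. By (3) and (4), the expected active mass changed by one replacement is at most
$$M^{-2}\,\mathbb E\sum_{x\in A}\mu(x)p(x)\le2M^{-2}\,\mathbb E\sum_{x\in A}\mu(x)q(x)\le2M^{-2}\eta .$$
There are $J+1\le2M$ replacements, so these points contribute at most $4\eta/M$. The points discarded later lie in $V$. By the choice of proxy in line 4, they contribute at most $\mathbb E\,\mu(V)/M\le\gamma\eta$.

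Thus the right-hand side of (5) has expectation $O(\gamma\eta+\varepsilon)$. Adding $\gamma\,\mathbb E\,\mu(U)\le16\gamma\eta$ proves the lemma and fixes $C_0$. ∎

### 6.3 Proof of Lemma 2.3

Consider the following zero-sum game. One player picks a deterministic procedure that makes at most $2m+C_1sJ$ queries. There are finitely many such procedures, because $X$ is finite and responses are bits. The other player picks $(e,c)$ and receives
$$\mathbb E[\mathrm{gain}(c\setminus U)+\gamma\mu(U)]-C_0\Big(\gamma\sum_x\mu(x)e(x)+\varepsilon\Big).$$

Fix any finite set of pairs $(e,c)$. By Lemma 6.1 and von Neumann's minimax theorem, some mixture of procedures makes the payoff at most zero on all of them. The mixtures form a compact simplex, and each pair imposes a closed condition on it. Hence a single mixture works for all pairs. Since $\sum_x\mu(x)e(x)=\mathrm{err}(f)$, this mixture is well-balanced. ∎

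## 7 A First Center from i.i.d. Samples

We prove Lemma 2.4 using a leave-one-out predictor that may abstain. Knowing all but one of $n$ labels specifies an edge of the cube $\{0,1\}^n$. A predictor assigns to each edge either one of its endpoints or the symbol $\bot$.

In this section $n=C_2s$, where $C_2\ge16$ is a large absolute constant. Let $G\subseteq\{0,1\}^n$ be a nonempty class with star number at most $s$, and let $r(y)$ be the Hamming distance from $y$ to $G$.

**Lemma 7.1.** *There is an assignment such that, among the $n$ edges at any vertex $y$, at most $n/4$ receive $\bot$ and at most $O(r(y))$ receive the endpoint other than $y$.*

### 7.1 Proof of Lemma 7.1

For $k\ge1$, form a bipartite graph $\Gamma_k$ on two copies of $\{y:r(y)\le k\}$. Join a left vertex to a right vertex if they are adjacent in the cube.

**Claim 7.2.** *Every nonempty subgraph of $\Gamma_k$ has a left vertex of degree at most $n/16$ or a right vertex of degree at most $2^{17}k$.*

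*Proof.* Suppose that some subgraph has neither. Degrees are at most $n$, so $2k<2^{-16}n$. Fix a left vertex $y_0$, and let $\mathcal U$ be the family of unions for the class $G$ with center $y_0$.

Consider walks in the subgraph that start at $y_0$, take $4k$ steps, and never flip a coordinate twice. Each left-to-right step is chosen freely. It has at least $n/16-4k\ge n/32$ options. Each right-to-left step flips the smallest available coordinate, which exists because right degrees exceed $4k$.

Such a walk ends within distance $k$ of some $g\in G$. The set on which $g$ differs from $y_0$ therefore has size at most $5k$, and it contains at least $k$ of the $2k$ freely chosen coordinates.

Perform $t=\lfloor2^{-16}n/(2k)\rfloor$ walks, and list their free choices as a sequence of length $N=2kt$. Then $2^{-17}n\le N\le2^{-16}n$, and at least $(n/32)^N$ different sequences arise. For each of them, some $W\in\mathcal U$ of size at most $3N$ contains at least half of its entries.

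We can describe a sequence by giving $W$, then $N/2$ positions whose entries lie in $W$, and then all the entries. Hence
$$(n/32)^N\le|\mathcal U|\cdot2^N\cdot(3N)^{N/2}\,n^{N/2}.$$
This gives
$$|\mathcal U|\ge\Big(\frac1{64}\sqrt{\frac n{3N}}\Big)^N\ge2^N\ge2^{2^{-17}n}.$$
On the other hand, Claim 3.1 and (F1) give $|\mathcal U|\le(en/(2s))^{2s}$. For large $C_2$ these bounds contradict each other. ∎

*Proof of Lemma 7.1.* Use Claim 7.2 to delete the vertices of $\Gamma_k$ one at a time. Call an edge $(y,y')$ of $\Gamma_k$ a *left pair* if its left endpoint $y$ is deleted first, and a *right pair* otherwise. Each $y$ is the left endpoint of at most $n/16$ left pairs. It is the right endpoint of at most $2^{17}k$ right pairs.

For adjacent vertices $y,y'$ of the cube, say that $y$ *beats* $y'$ if $y'\notin G$ and $(y,y')$ is a right pair of $\Gamma_k$ for $k=\max\{r(y),r(y')\}$. Assign to each edge an endpoint that beats the other one, or $\bot$ if there is none.

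Fix $y$. Its edges involve only $k=r(y)$ and $k=r(y)+1$. If $\{y,y'\}$ receives $\bot$, then either $y'\in G$ or $(y,y')$ is a left pair. The coordinates leading from $y$ into $G$ are shattered by the unions with center $y$, so there are at most $2s$ of them by Claim 3.1. Hence at most $2s+n/8\le n/4$ edges at $y$ receive $\bot$.

If $\{y,y'\}$ receives $y'$, then $r(y)\ge1$ and $(y',y)$ is a right pair. There are at most $2^{17}(2r(y)+1)\le3\cdot2^{17}r(y)$ such edges. ∎

### 7.2 Proof of Lemma 2.4

For each sequence of $n$ points, fix an assignment from Lemma 7.1 for the restriction $G$ of $\mathcal H$ to that sequence. This restriction has star number at most $s$, even if points repeat.

One phase on a nonempty region $R$ works as follows. Choose a position $i\in[n]$ uniformly. Fill the other positions with independent points from $\mu_R$, and query their labels. For each $x\in R$, place $x$ in position $i$, so that the observed labels specify an edge. If this edge is assigned an endpoint, label $x$ with the $i$-th bit of that endpoint. Otherwise put $x$ in the next region $R'$.

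To analyze the phase, let position $i$ hold a fresh labeled example from $\mu_R$. The $n$ examples are then i.i.d. and independent of $i$. By Lemma 7.1, the predictor abstains with probability at most $\frac14$ and errs with probability $O(\mathbb E[r(y)]/n)$. Moreover, $\mathbb E[r(y)]/n$ is at most the error under $\mu_R$ of an optimal hypothesis, which is at most $\mathrm{opt}/\mu(R)$.

Therefore $\mathbb E\,\mu(R')\le\mu(R)/4$, and the newly labeled points contribute $O(\mathrm{opt})$ to the expected error. Run $J$ phases starting from $R=X$, stopping early if the region becomes empty, and label the final region arbitrarily. This takes at most $Jn=O(m)$ queries and has expected error at most $O(J)\cdot\mathrm{opt}+4^{-J}$. ∎

## 8 Results for Active Classification

*Proof of Theorem 1.1.* Let $\varepsilon_0=2^{-J}/M$. Since $J\le M$, Lemma 2.4 gives
$$\mathbb E[\mathrm{err}(f_0)]\lesssim M(\mathrm{opt}+\varepsilon_0).$$
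For $i=0,1,2$, obtain $f_{i+1}$ from the center $f_i$ using Lemma 2.3 and Theorem 2.2. Each application takes $O(m)$ queries and gives
$$\mathbb E[\mathrm{err}(f_{i+1})]\le\mathrm{opt}+C_0\big(M^{-1/2}\,\mathbb E[\mathrm{err}(f_i)]+\varepsilon_0\big).$$
Thus $\mathbb E[\mathrm{err}(f_1)]\lesssim\sqrt M(\mathrm{opt}+\varepsilon_0)$ and $\mathbb E[\mathrm{err}(f_2)]\lesssim\mathrm{opt}+\varepsilon_0$. Finally,
$$\mathbb E[\mathrm{err}(f_3)]\le\Big(1+O\big(\sqrt{d/m}\big)\Big)\,\mathrm{opt}+O\Big(\frac dm2^{-m/s}\Big).$$
Running the algorithm with a large constant multiple of $m$ removes the two hidden constants and ensures $M\ge2^{16}$.

To get (1), put $u=\frac{2d}{s\varepsilon}$ and take $m\ge\frac{4d}{(\gamma+\varepsilon)^2}+s\log(1+u)$. Since $\mathrm{opt}\le1$, the first term of the error bound is at most $(1+\gamma)\,\mathrm{opt}+\varepsilon/2$. If $u\le1$, then $m\ge su=2d/\varepsilon$. If $u>1$, then $m\ge s$ and $2^{-m/s}\le1/u$. In both cases the second term is at most $\varepsilon/2$. ∎

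*Proof of Theorem 1.3.* Draw enough unlabeled points that, with probability $1-\varepsilon$, any two hypotheses that agree on them differ on mass at most $\varepsilon$. A finite sample suffices because $d$ is finite. Keep one hypothesis for each labeling of these points. The resulting finite class $\mathcal H'$ partitions the domain into finitely many cells, on each of which all its members are constant.

Next draw enough unlabeled points that, with probability $1-\varepsilon$, the empirical distribution $\mu$ on the cells is within total variation $\varepsilon$ of the true one. Apply Theorem 1.1 to $\mathcal H'$ and $\mu$. To query a cell, draw fresh points until one falls in it, and request that point's label. Cells with $\mu=0$ are labeled arbitrarily.

Passing to $\mathcal H'$ and to the cells increases neither the VC dimension nor the star number. When both samples are good, the optimal error of $\mathcal H'$ under $\mu$ is at most $\mathrm{opt}+2\varepsilon$. In that case the true error of the output also exceeds its error under $\mu$ by at most $\varepsilon$. The expected error is therefore at most $(1+\gamma)(\mathrm{opt}+2\varepsilon)+4\varepsilon$, and we rescale $\varepsilon$.

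For $s=\infty$, note that $\mathcal H'$ has a finite star number $s'$, and that $s'\log(1+\frac d{s'\varepsilon})\lesssim d/\varepsilon$ for every $s'$. ∎

## 9 Lower Bounds

Let $b=\lfloor s/2\rfloor$ and $k=\min\{d,b\}\ge d/3$. The domain consists of $b$ chains $\{(i,j):j\ge1\}$, for $i\in[b]$, and one extra point on which every hypothesis is zero. A hypothesis is given by integers $t_1,\dots,t_b\ge0$, at most $k$ of them nonzero. It labels $(i,j)$ with $1[j\le t_i]$.

A shattered set has at most one point in each chain and must admit the all-ones labeling. Conversely, the first points of any $k$ chains are shattered. So the VC dimension is $k$. In each chain, a star has at most one point on each side of its center's threshold. So the star number is at most $2b\le s$.

Theorem 1.2 follows from the next two lemmas. The first is the known noise bound [Kää06, BDL09], which we include in the form we need.

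**Lemma 9.1.** *For $\gamma,\varepsilon\le\frac1{64}$, achieving (1) on this class takes $\Omega(d/(\gamma+\varepsilon)^2)$ queries.*

*Proof.* Let $\mu$ be uniform on $k$ shattered points, and let $\beta=4(\gamma+\varepsilon)$. Give each point the label mean $\frac12\pm\beta$, with independent uniform signs. The excess error of a classifier is $2\beta$ times the fraction of signs it gets wrong. By (1), this fraction has expectation at most $\frac18$.

Let $h_2$ be the binary entropy. By Fano's inequality and concavity, the output carries at least $k(1-h_2(\frac18))\ge0.4k$ bits about the signs. Each query reveals at most $1-h_2(\frac12+\beta)\le4\beta^2$ bits. So at least $0.1k/\beta^2$ queries are needed. ∎

**Lemma 9.2.** *For $\varepsilon\le\frac1{64}$, achieving $\mathbb E[\mathrm{err}(\tilde f)]\le2\,\mathrm{opt}+\varepsilon$ on this class takes $\Omega\big(s\log(1+\frac d{s\varepsilon})\big)$ queries, even when the labels are deterministic.*

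*Proof.* Let $w=\min\{b,\lfloor\frac k{64\varepsilon}\rfloor\}$, so that $w\ge k$. Let $L\ge1$ be the largest integer with $8^{L+1}\le\frac k{w\varepsilon}$. For $i\le w$ and $j\le L$, set
$$\mu(i,j)=\frac{8^{j-L}}{2w},\qquad\Pr[y(i,j)=1]=\frac{k\,8^{-j}}w\le\frac18 .$$
These labels are drawn independently and then fixed. The remaining mass goes to the extra point, with label zero.

Each of the $wL$ points contributes equally to the expected mass of positive labels. That expected mass is
$$Z=\frac{kL\,8^{-L}}{2w}\ge4\varepsilon .$$

We first bound $\mathbb E[\mathrm{opt}]$. If at most $k$ labels are positive, place each threshold at the highest positive point of its chain. The points below a positive point have at most $\frac17$ of its mass, so this case contributes at most $Z/7$.

If more than $k$ labels are positive, use the zero hypothesis. The expected number of positive labels is at most $k/7$. So, given that a particular label is positive, at least $k$ others are positive with probability at most $\frac17$. This case also contributes at most $Z/7$. Hence $\mathbb E[\mathrm{opt}]\le2Z/7$.

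Now suppose that the learner makes at most $wL/7$ queries. Given its observations, the unqueried labels still have their prior law. Each unqueried point therefore contributes at least $Z/(wL)$ to the expected error, whichever label is predicted. It follows that
$$\mathbb E[\mathrm{err}(\tilde f)]\ge\frac{6Z}7\ge2\,\mathbb E[\mathrm{opt}]+\frac{2Z}7>2\,\mathbb E[\mathrm{opt}]+\varepsilon ,$$
so the guarantee fails for some fixed labeling.

Thus more than $wL/7\gtrsim w\log\frac k{w\varepsilon}$ queries are needed, where $\frac k{w\varepsilon}\ge64$. If $w=b$, this is the claimed bound. Otherwise $w\gtrsim d/\varepsilon\gtrsim s\log(1+\frac d{s\varepsilon})$. ∎

Finally, the same class is easier without noise. Query the lowest point of positive mass in each chain. At most $k$ chains answer $1$, and the others are labeled zero throughout. In each of these $k$ chains, repeatedly query the median, under $\mu$, of the points whose labels are not yet determined. This reaches error $\varepsilon$ after $b+k\lceil\log\frac1\varepsilon\rceil$ queries.
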